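# Rich Classes Can Be SQ-Learnable Without Being Weakly Approximable at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach, Yehudai, Shalev-Shwartz and Shamir conjectured that a sufficiently rich class which two-layer networks cannot weakly approximate cannot be learned with statistical queries (SQ). We show that this fails under a demanding reading of "rich", and that neither more depth nor larger weights repairs it. For every $\delta>0$ we construct a class on $n$ bits that is closed under permuting, negating, fixing and identifying variables. One algorithm learns it under every distribution with polynomially many queries. Yet for one of its members and one distribution, every ReLU network with $2^{n^{1-\delta}}$ neurons, of any depth and with any real weights, has hinge loss at least $1-2^{-n^{1-\delta}}$. Two rounds of queries suffice to weakly learn the class. This is optimal: a class with the same closure that is weakly learnable under every distribution in one round, or with correlational queries, is realized exactly by two-layer networks of polynomial size.

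## 1 Introduction

A depth separation theorem exhibits a function that small shallow networks cannot approximate. It does not say whether that function can be learned. Malach, Yehudai, Shalev-Shwartz and Shamir (2021), henceforth MYSS, proposed that the strongest such separations exclude learning. They proved that, under a fixed distribution, a class is weakly SQ-learnable exactly when some polynomial-size kernel class approximates it noticeably better than the zero predictor. The features of that kernel may be arbitrary functions. In their Section 6 they conjectured that neurons can take their place: a "rich enough" class that two-layer networks of polynomial width cannot weakly approximate should be hard for every SQ algorithm.

As they note, some richness is needed, since a single function can be learned without any query. They leave the notion informal. Cardinality is not enough, because one hard function can be padded with many easy ones. What conjunctions, decision lists, halfspaces and parities have in common is closure. Replacing each variable of a member by a literal or a constant gives another member. We take this, together with closure under negation, as the meaning of *rich*. We also require one learner to work under all distributions, so that it cannot rely on a helpful choice of inputs.

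These requirements make the conjecture quite plausible. For example, a rich class containing the inner product function also contains all parities on at most half of the variables, and so is not SQ-learnable. We show that a rich class can nevertheless contain a function of almost any complexity. Our contributions are the following.

1. **Embedding.** Every Boolean function on $n^{1-\delta}$ bits, after a simple encoding of its input, belongs to a rich class on $n$ bits that is SQ-learnable under every distribution (Theorem 1).
2. **No depth suffices.** Consequently, some rich and learnable class cannot be weakly approximated by networks with $2^{n^{1-\delta}}$ neurons, whatever their depth and weights (Theorem 2). This is unconditional. It is close to the largest possible gap, since $2^n$ neurons realize every Boolean function.
3. **Polynomial time.** If any function with small circuits cannot be weakly approximated in constant depth, then the same holds for a rich class that is learnable in polynomial time (Corollary 3).
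4. **Where the conjecture holds.** For distribution-free learners that use one round, or only correlational queries, the conjecture is true even with exact realization in place of weak approximation (Theorem 4). Our weak learner uses two rounds.

Thus the kernel in the theorem of MYSS cannot in general be replaced by a small neural network, even for rich classes.

### 1.1 Related Works

**Separations with learning guarantees.** Safran and Lee (2022) and Nichani et al. (2023) give targets that gradient methods learn with three layers and that two layers cannot approximate to high accuracy. Ren et al. (2026) separate constant from logarithmic depth algorithmically. We know of no result in this line for classes closed under substitution of variables.

The closest earlier example we know can be assembled from classical results. Decision lists of width two are rich and SQ-learnable under every distribution (Kearns, 1998). One of them has exponentially small discrepancy (Buhrman et al., 2007), which obstructs weak approximation by two-layer networks with polynomially bounded weights. However, such lists are computed exactly by two layers with large weights, or by three layers with small ones. That example therefore leaves room for small repairs of the conjecture. Theorem 2 excludes every repair by depth or weight size.

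**Distribution-free SQ learning.** Halfspaces over polynomially many features are the standard learnable classes in this model (Blum et al., 1998). Patel (2026) recently showed that SQ complexity can be superpolynomially smaller than the number of features needed, and Barzilai (2026) obtained such a separation with a gradient method. Their class consists of small DNF formulas, which two-layer networks realize. Feldman (2008) and Daniely and Feldman (2019) showed that correlational and non-adaptive learners, respectively, yield large-margin embeddings. Theorem 4 adds a symmetrization step to their argument. The masked parities of Kasiviswanathan et al. (2011) are an earlier case in which one round reveals a key to the next.

**Symmetry.** Abbe and Boix-Adserà (2022) derive limits on learning from the orbit of a target under a symmetry group. Our construction goes in the opposite direction, by making the variables identify themselves. Robustly self-ordered graphs play a similar role in property testing (Goldreich and Wigderson, 2021). We also use the elimination algorithm of Valiant (1984), polynomial secret sharing (A. Shamir, 1979), and color coding (Alon et al., 1995). Lemma 7 adapts the reasoning behind local tests for the long code (Bellare et al., 1998).

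## 2 Definitions and Notations

### 2.1 Preliminaries

Inputs lie in $\{0,1\}^n$ and labels in $\{\pm1\}$. As in MYSS, the loss of a hypothesis $h$ on a target $f$ and a distribution $\mathcal D$ is
$$L_{f(\mathcal D)}(h)=\mathbb E_{x\sim\mathcal D}\max\{0,1-f(x)h(x)\}.$$
A *network* is any feed-forward graph of ReLU neurons with an affine output. Its *size* is the number of neurons. Weights are arbitrary reals unless stated otherwise.

A *statistical query* is a function $\psi(x,y)\in[-1,1]$. An oracle with tolerance $\tau$ may answer it with any number within $\tau$ of $\mathbb E\,\psi(x,f(x))$. The query is *correlational* if $\psi(x,y)=y\,b(x)$. A *round* is a batch of queries, all chosen before any of them is answered.

Our learners are deterministic and *distribution-free*. They do not know $\mathcal D$, and must succeed for every target in the class, every $\mathcal D$, and all valid answers. As in MYSS, a learner may depend on $n$ and on the class, and its efficiency is measured by the number of queries and $1/\tau$. We treat running time separately.

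### 2.2 Weak Approximation and Rich Classes

**Definition (MYSS).** Hypothesis classes $\mathcal H_n$ *weakly approximate* target classes $\mathcal F_n$ with respect to $\mathcal D_n$ if, for some positive polynomial $p$ and all large $n$,
$$\sup_{f\in\mathcal F_n}\inf_{h\in\mathcal H_n}L_{f(\mathcal D_n)}(h)\le 1-1/p(n).$$

A *literal* is a function $x_i$ or $1-x_i$. A *projection* is a map $\rho:\{0,1\}^n\to\{0,1\}^n$ each of whose coordinates is a literal or a constant. A variable may be used many times or not at all.

**Definition.** A class $\mathcal F$ on $\{0,1\}^n$ is *rich* if it contains $-f$ and $f\circ\rho$ for every $f\in\mathcal F$ and every projection $\rho$.

Projections are closed under composition. Hence the smallest rich class containing $f$ is
$$\langle f\rangle=\{\pm f\circ\rho:\ \rho\text{ is a projection}\}.$$

## 3 SQ Learning of Rich Classes Does Not Depend on Neural Networks

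We first show that any function can be placed inside a learnable rich class.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $C$ such that the following holds for all large $n$, with $k=\lfloor n^{1-\delta}\rfloor$. There is an injective map $E:\{0,1\}^k\to\{0,1\}^n$, computed by a constant-depth network of polynomial size and weights, with the following property. Given any $\varphi:\{0,1\}^k\to\{\pm1\}$, define*
$$f_\varphi(E(a))=\varphi(a),\qquad f_\varphi(z)=-1\ \text{ outside the image of }E .$$
*Then for every $\varepsilon\in(0,1/10]$, the class $\langle f_\varphi\rangle$ has a distribution-free learner that makes at most $n^C$ queries of tolerance $\varepsilon/n^C$ and finds*

- *after two rounds, a hypothesis of loss at most $3/4$;*
- *after one further query, a hypothesis of loss at most $\varepsilon$.*

*Given a polynomial-length description of $E$ and an oracle for $\varphi$, the learner, its queries and its hypotheses all run in polynomial time.*

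The proof is in Appendix A. The idea is as follows. The map $E$ applies a randomized error-correcting code and stores each symbol in a small gadget of AND gates. The wiring of a gadget spells out its index. In the first round, the learner finds the relations among a constant number of variables that positive examples almost always satisfy. Two cases arise.

If the AND relations it finds leave only $O(\log n)$ possible codewords, then these codewords are defined by clauses of constant width. The learner has already found those clauses.

Otherwise, the code forces the positive examples to vary so freely that, outside a few gadgets, they satisfy no accidental relations. The learner then recognizes almost all gadgets by their wiring, and error correction recovers the codeword behind each positive example. In the second round it matches the coordinates of this codeword to the input variables.

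Choosing $\varphi$ at random gives our main result.

**Theorem 2.** *For every $\delta\in(0,1)$ and all large $n$, there is a rich class $\mathcal F_n$ on $\{0,1\}^n$ that has a distribution-free learner with the query, round and loss guarantees of Theorem 1. Moreover, there are $f\in\mathcal F_n$ and a distribution $\mathcal D$ such that every network $g$ of size at most $2^{n^{1-\delta}}$ satisfies*
$$L_{f(\mathcal D)}(g)\ \ge\ 1-2^{-n^{1-\delta}} .$$

Choosing $\varphi$ to have small circuits makes the learner fast as well.

**Corollary 3.** *Suppose that some sequence of functions with polynomial-size circuits cannot be weakly approximated, with respect to some sequence of distributions, by polynomial-size networks of any constant depth. Then the same is true of a sequence of rich classes whose members have polynomial-size circuits, and which are distribution-free SQ-learnable in polynomial time with polynomial advice.*

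Both proofs are in Appendix B.

**Remark.** We add three comments on the scope of these results.

1. The learner of Theorem 2 is efficient in the sense of MYSS, but it does not run in polynomial time. This is unavoidable: a polynomial-size circuit output by the learner would itself give a small approximating network. Corollary 3 needs its assumption because its conclusion is a lower bound against constant-depth threshold circuits.
2. The hard distribution is uniform on the image of $E$. The definitions of MYSS allow any distribution, and our learner is not told which one it faces.
3. The class is also large in the ordinary sense. If $\varphi(a)=1$, fixing half of the gadgets to agree with $E(a)$ leaves a single accepted string. Thus $\langle f_\varphi\rangle$ contains every conjunction and every disjunction of at most $n/3$ literals.

## 4 One-Round and Correlational Learners Do Depend on Two-Layer Networks

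Our learner uses two abilities. It measures statistics of the positive examples alone, and it uses them to choose later queries. If either ability is removed, the conjecture becomes true in a strong form.

**Theorem 4.** *Let $\mathcal F$ be a class on $\{0,1\}^n$ closed under $f\mapsto-f$ and under permutations of the variables. Suppose a distribution-free learner always achieves loss less than $1$ with $q$ queries of tolerance $\tau$, and either uses one round or makes only correlational queries. Then for every $f\in\mathcal F$ there is a two-layer network $g$ of width at most $3n(n+1)q/\tau^2$, with weights polynomial in $n$, $q$ and $1/\tau$, such that $f(x)g(x)\ge1$ for all $x$.*

The queries of such a learner give features in which every target has a large margin. Averaging over permutations preserves the margin. It also makes the kernel, with one argument fixed, a function of a single linear form. The Perceptron algorithm then produces the network. Details are in Appendix C.

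In particular, the class of Theorem 2 cannot be weakly learned efficiently in one round, so its round complexity is optimal.

## 5 Discussion and Future Work

For rich classes and distribution-free learning, the link between learnability and neural approximation depends sharply on the learner. With one round, or with correlational queries, learnable targets have exact two-layer representations. With two general rounds, they may have no useful approximation by any network of size $2^{n^{1-\delta}}$.

Two questions remain. Our classes are closed under all substitutions among $n$ variables, but the proof does not survive the addition of polynomially many irrelevant variables, which could imitate the gadgets. We do not know whether requiring $\mathcal F_n\subseteq\mathcal F_{n+1}$ restores a version of the conjecture. We also do not know whether the size bound in Theorem 2 can be raised to $2^{\Omega(n)}$.

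## References

- E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022.
- N. Alon, R. Yuster, U. Zwick. Color-coding. JACM, 1995.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability. SICOMP, 1998.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
- H. Buhrman, N. Vereshchagin, R. de Wolf. On computation and communication with small bias. CCC 2007.
- A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS 2019.
- V. Feldman. Evolvability from learning algorithms. STOC 2008.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
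- O. Goldreich, A. Wigderson. Robustly self-ordered graphs. CCC 2021.
- W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. JCSS, 2002.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SICOMP, 2011.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. The connection between approximation, depth separation and learnability in neural networks. COLT 2021.
- E. Nichani, A. Damian, J. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS 2023.
- Patel, 2026. As described in Barzilai (2026), Section 1.
- Y. Ren, Z. Wang, J. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
- I. Safran, J. Lee. Optimization-based separations for neural networks. COLT 2022.
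- A. Shamir. How to share a secret. CACM, 1979.
- L. Valiant. A theory of the learnable. CACM, 1984.

## Appendix A. Proof of Theorem 1

Throughout, $n$ is large in terms of $\delta$. Set
$$t=\lceil\log_2n\rceil+4,\qquad s=2t-1,\qquad G=\lfloor n/s\rfloor,\qquad m=\lceil n^{1-\delta/2}\rceil,$$
$$r=\lfloor\tfrac\delta4\log_2n\rfloor,\qquad M=\lceil1000\ln(2n)\rceil,\qquad w=3\lceil M/r\rceil .$$
Then $w=O(1/\delta)$, $k=o(m)$ and $ms^2=o(G)$. We call the $n$ arguments of $f_\varphi$ *coordinates*, and the $n$ arguments of the unknown target *variables*.

### A.1 The Gadgets

Divide the coordinates into $G$ gadgets of size $s$, with fewer than $s$ left over. A gadget has $t$ *seeds* $u_1,\dots,u_t$ and $t-1$ *gates*, related by
$$v_j=(u_j\oplus b_j)\wedge u_{j+1},\qquad 1\le j<t. \tag{1}$$
Here $b_1=0$, and the bit string $(b_2,\dots,b_{t-1})$ is the gadget's *name*. We give the gadgets distinct names that begin with $0$ and end with $1$. There are $2^{t-4}\ge G$ such names. An interior seed $u_j$ enters its two gates with the same sign exactly when $b_j=0$.

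Regard every gadget coordinate as a Boolean function of the $Gt$ seeds. Seeds and gates are then the vertices and edges of $G$ disjoint paths.

**Lemma 5.** *Replace the $s$ coordinates of a gadget by literals of $s$ distinct coordinates, taken from any gadgets. If its equations (1) still hold identically in the seeds, then every coordinate was replaced by itself.*

*Proof.* Let $\alpha,\beta,\gamma$ be literals of three distinct coordinates with $\gamma=\alpha\wedge\beta$. We claim that $\alpha$ and $\beta$ are literals of seeds. Suppose instead that $\alpha$ is a literal of a gate on the seeds $p,q$. There are three cases.

- If $\beta$ depends on neither $p$ nor $q$, then $\alpha\wedge\beta$ depends on at least three seeds. But $\gamma$ depends on at most two.
- If $\beta$ is a literal of $p$ (or, symmetrically, of $q$), then $\gamma$ depends only on $p,q$. As it belongs to a third coordinate, it is a literal of $q$. This contradicts $\gamma\le\beta$.
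- If $\beta$ is a literal of an adjacent gate, say on $q,q'$, then $\gamma$ is a literal of one of $p,q,q'$. Since $\gamma\le\alpha$ and $\gamma\le\beta$, it is a literal of $q$, and $\alpha=\beta=1$ whenever $\gamma=1$. So when $\gamma=0$, the functions $\alpha$ and $\beta$ are nonconstant in $p$ and $q'$ respectively. Both can then equal $1$, a contradiction.

This proves the claim. It follows that $\gamma$ is an unnegated gate with inputs $\alpha$ and $\beta$.

Apply this to each equation of the gadget. The images of $u_1,\dots,u_t$ form a path on $t$ distinct seeds, so they traverse a whole gadget, forwards or backwards. The image of an interior seed $u_j$ enters its two gates with the same sign exactly when $b_j=0$. Hence the two names agree, possibly after reversal. Their first and last bits exclude reversal, so the gadget is mapped forwards onto itself. Each gate is therefore fixed, and so are its two input literals. ∎

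### A.2 The Code

Identify the seeds of one gadget with an element of the field $\mathbb F=\mathrm{GF}(2^t)$, and fix distinct $\zeta_1,\dots,\zeta_G\in\mathbb F$. Let $R$ be a uniformly random polynomial of degree less than $M$ over $\mathrm{GF}(2^{6mt})$. Using fixed $\mathrm{GF}(2)$-linear identifications, regard a message $a\in\{0,1\}^k$ as an element of this larger field, and regard $R(a)$ as a vector $(R_0(a),\dots,R_{6m-1}(a))\in\mathbb F^{6m}$. Define
$$p_a(z)=\sum_{j=0}^{6m-1}R_j(a)z^j+\sum_{j=1}^{k}a_jz^{6m+j-1}.$$
The string $E(a)$ has $p_a(\zeta_i)$ in the seeds of gadget $i$, gates computed by (1), and zeros in the leftover coordinates.

The polynomials $p_a$ are distinct and have degree less than $7m$. So $E$ is injective. Reed–Solomon decoding recovers $a$ in polynomial time from the seeds even if $20ms^2$ gadgets are corrupted, because $40ms^2+7m\le G$.

For any $M$ distinct messages, the values $R(a)$ are independent and uniform. For each message, any $6m$ evaluations of $p_a$ are independent and uniform, and hence so are any $6m$ seeds of $E(a)$.

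**Lemma 6.** *With probability $1-o(1)$ over $R$, both of the following hold.*

*(i) Take any $m$ disjoint sets of six seeds, and one forbidden pattern on each. Fewer than $M$ of the strings $E(a)$ avoid all these patterns.*

*(ii) For every set $T$ of at most $r$ strings $E(a)$ and every $B\subseteq T$, some coordinate $j$ satisfies $\{c\in T:c_j=1\}=B$.*

*Proof.* For (i), there are at most $(2n)^{6m}$ choices of sets and patterns. One string avoids them all with probability $(63/64)^m\le e^{-m/64}$. Since $k\ln2\le m/128$, the failure probability is at most
$$(2n)^{6m}\,2^{kM}e^{-mM/64}\le\exp\big(6m\ln(2n)-mM/128\big)=o(1).$$

For (ii), it suffices to treat $|T|=r$. Each of the first $m$ seeds produces $B$ with probability $2^{-r}$, independently. The failure probability is at most $2^{(k+1)r}\exp(-m2^{-r})$. This is $o(1)$, because $m2^{-r}\ge n^{1-3\delta/4}$. ∎

Fix an $R$ with both properties. A *clause* is a disjunction of literals, possibly empty. Its *width* is the number of its literals.

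**Lemma 7.** *Every set $T$ of at most $M$ strings $E(a)$ is the solution set of a family of clauses of width at most $w$.*

*Proof.* Fix $z\notin T$. It suffices to find at most $w$ coordinates such that every member of $T$ differs from $z$ on one of them. Split $T$ into at most $\lceil M/r\rceil$ groups of size at most $r$. We find three coordinates that suffice for a given group $T'$.

Let $S_j=\{c\in T':c_j=z_j\}$, and choose $j$ with $|S_j|$ minimal. If $S_j$ is empty, then $j$ suffices. If $S_j=\{c\}$, add a coordinate on which $c$ and $z$ differ.

Otherwise split $S_j$ into nonempty parts $B_1$ and $B_2$. By Lemma 6(ii), there are coordinates $j_1,j_2$ such that $S_{j_i}$ is either $B_i$ or $T'\setminus B_i$. Minimality excludes the first option. Therefore $S_j\cap S_{j_1}\cap S_{j_2}=\emptyset$. ∎

### A.3 The Learner

Let $f$ be the target. For a set $B\subseteq\{0,1\}^n$, which we call a *test*, put
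$$\nu(B)=\Pr_{x\sim\mathcal D}[f(x)=1\text{ and }x\notin B].$$
One query estimates $\nu(B)$. We *keep $B$ at level $\theta$* if the answer is at most $\theta+\tau$. Every test with $\nu(B)\le\theta$ is kept, and every kept test has $\nu(B)\le\theta+2\tau$.

Let $Q=n^{O(1/\delta)}$ bound the number of tests in each round below, and set $\tau=\varepsilon/(24Q^2)$.

**Round 1.** Query all equations $\gamma=\alpha\wedge\beta$ between literals of three distinct variables, and all clauses of width at most $w$. Let $X_0$ be the intersection of the equations kept at level $0$, so that $\nu(X_0)\le2Q\tau$. Let $X_1$ be the intersection of the clauses kept at level $2Q\tau$.

**Locating the gadgets.** A *placement* of a gadget assigns literals of $s$ distinct variables to its coordinates, so that all its equations (1) become kept equations. Go through the gadgets in order. For each one, choose a placement sharing no variable with those already chosen, if one exists.

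Given an input $x$, read the seeds of each gadget through its placement, using zeros if it has none. Let $\hat a(x)$ be the message obtained by Reed–Solomon decoding, or the zero message if decoding yields none.

**Round 2.** Query the test $\{x:\varphi(\hat a(x))=1\}$. For every coordinate $j$ and every literal or constant $\lambda$, also query the test
$$\{x:E(\hat a(x))_j=\lambda(x)\}.$$
Let $X_2$ be the intersection of the tests kept at level $0$. Output $H=X_1\cap X_2$.

**Lemma 8.** *For every target $f$ we have $\nu(H)\le\varepsilon/4$. If $f=f_\varphi\circ\rho$ for a projection $\rho$, then also $f=1$ on all of $H$.*

*Proof.* A union bound gives
$$\nu(H)\le Q(2Q\tau+2\tau)+2Q\tau\le6Q^2\tau=\varepsilon/4.$$
Now let $f=f_\varphi\circ\rho$, and define
$$T=\{\rho(x):x\in X_0,\ f(x)=1\}.$$
Every member of $T$ has the form $E(a)$ with $\varphi(a)=1$.

*Case 1: $|T|<M$.* Substitute $\rho$ into the clauses of Lemma 7. This expresses $\rho^{-1}(T)$ as an intersection of clauses of width at most $w$. Each of them contains every positive point of $X_0$, so its value of $\nu$ is at most $\nu(X_0)\le2Q\tau$. All of them are therefore kept. Hence $X_1\subseteq\rho^{-1}(T)\subseteq\{f=1\}$.

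*Case 2: $|T|\ge M$.* Take a maximal family of disjoint sets of six seeds, on each of which $T$ misses some pattern. By Lemma 6(i), it has fewer than $m$ members. Call a gadget and its coordinates *clean* if the gadget meets none of these sets. At most $6m$ gadgets are not clean.

By maximality, $T$ shows every pattern on any six clean seeds. Each coordinate depends on at most two seeds. Therefore:

> $(*)$ A relation among at most three clean coordinates that holds on $T$ holds identically in the seeds.

As functions of the seeds, no gadget coordinate is constant, and no two are equal or complementary. By $(*)$, the projection $\rho$ must assign literals of distinct variables to the clean coordinates. Call these variables clean as well. At most $n-(G-6m)s\le7ms$ variables are not clean.

Call a placement *correct* if it agrees with $\rho$ on its gadget. Every clean gadget has a correct placement: its variables are distinct, and its equations hold whenever $f(x)=1$, so they are kept.

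Conversely, every placement that uses only clean variables is correct. Each of its literals equals $\rho_j$ or $1-\rho_j$ for a unique clean coordinate $j$, and these coordinates are distinct. Its equations hold on $X_0$, so the corresponding equations between coordinates hold on $T$. By $(*)$ they hold identically, and Lemma 5 applies.

The chosen placements are disjoint, so at most $7ms$ of them use a variable that is not clean. A clean gadget is left without a placement only if one of those placements has taken one of its variables. This affects at most $7ms^2$ gadgets. In total, the number of gadgets that do not receive a correct placement is at most
$$6m+7ms+7ms^2\le20ms^2.$$

Decoding therefore succeeds on every positive point. Whenever $f(x)=1$, we have $E(\hat a(x))=\rho(x)$ and $\varphi(\hat a(x))=1$. So Round 2 keeps the test on $\varphi$, and for every $j$ it keeps the test with $\lambda=\rho_j$. Any $x\in X_2$ passes all these tests, and hence $f(x)=f_\varphi(\rho(x))=1$. ∎

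### A.4 Completing the Proof

**The sign of the target.** Let $f\in\langle f_\varphi\rangle$. Run the procedure in parallel on the labels $f$ and $-f$, obtaining $H_+$ and $H_-$. By Lemma 8,
$$\Pr[f(x)=\sigma,\ x\notin H_\sigma]\le\varepsilon/4\qquad\text{for both }\sigma\in\{\pm1\},$$
and for at least one sign $\sigma^*$ we have $H_{\sigma^*}\subseteq\{f=\sigma^*\}$.

In Round 1, also estimate $\Pr[f=1]$. If the estimate lies outside $(1/3,2/3)$, the corresponding constant predictor has loss at most $2/3+2\tau\le3/4$. Otherwise use $h=\mathbf 1_{H_+}-\mathbf 1_{H_-}$. A point labeled $\sigma^*$ has loss at most $1$ if it lies in $H_{\sigma^*}$, and at most $2$ otherwise. A point labeled $-\sigma^*$ has loss $0$ if it lies in $H_{-\sigma^*}$, and $1$ otherwise. The total loss is at most
$$\Pr[f=\sigma^*]+\varepsilon/2\le2/3+\tau+\varepsilon/2\le3/4.$$

For the stronger guarantee, let $h_\sigma$ equal $\sigma$ on $H_\sigma$ and $-\sigma$ elsewhere. Then $h_{\sigma^*}$ errs with probability at most $\varepsilon/4$. Query the error probability of $h_+$. Output $h_+$ if the answer is at most $\varepsilon/4+\tau$, and $h_-$ otherwise. The output errs with probability at most $\varepsilon/4+2\tau\le\varepsilon/2$, so its hinge loss is at most $\varepsilon$. In all, the learner makes at most $4Q+2$ queries.

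**Running time.** Only the search for a placement needs comment. In time $2^{O(s)}\mathrm{poly}(n)$ one can list colorings of the variables with $s$ colors such that every set of $s$ variables receives distinct colors under one of them (Alon et al., 1995). For each coloring, run dynamic programming along the gadget's path, using only variables not yet taken. A state consists of an index $j$, the literal assigned to $u_j$, and the set of colors used so far. A transition chooses literals of two new colors for $v_j$ and $u_{j+1}$ so that (1) is a kept equation. Since $s=O(\log n)$, this takes polynomial time.

**Computing $E$.** The product of polynomially many integers of polynomial bit length has constant-depth, polynomial-size majority circuits (Hesse et al., 2002). View $a$ as a polynomial with coefficients in $\{0,1\}$, and evaluate it at a sufficiently large power of two. The integer powers of this number reveal the coefficients of $a^i$ for all $i<M$. The seeds of $E(a)$ are affine functions over $\mathrm{GF}(2)$ of these coefficients, and the gates are ANDs. So $E$ has constant-depth majority circuits of polynomial size. Finally, on Boolean inputs a majority gate is a difference of two ReLUs with polynomially bounded weights. ∎

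## Appendix B. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Apply Theorem 1 with $\delta/2$ in place of $\delta$, and put $K=2^k$. Let $\varphi$ be uniformly random, and let $\mathcal D$ be uniform on the $K$ strings $E(a)$.

Every network of size at most $N=\lfloor K^{1/10}\rfloor$ is an instance of one architecture, in which each neuron reads all inputs and all earlier neurons. This architecture has $W=O(N^2)$ parameters. The signs of a ReLU architecture with $W$ real parameters have VC dimension $O(W^2)$ (Goldberg and Jerrum, 1995). By Sauer's lemma, they induce at most $\exp(O(K^{2/5}\log K))$ labelings of the support of $\mathcal D$.

By Hoeffding's inequality, a fixed labeling has correlation greater than $K^{-1/4}$ with $\varphi$ with probability at most $\exp(-K^{1/2}/2)$. By a union bound, we can fix $\varphi$ so that this happens for none of the labelings.

Let $f=f_\varphi$ and $\mathcal F_n=\langle f\rangle$. For a network $g$ of size at most $N$, let $\bar g$ be its truncation to $[-1,1]$. Then
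$$\max\{0,1-fg\}\ge1-f\bar g,\qquad \bar g(x)=\mathbb E_{\theta\sim U[-1,1]}\,\mathrm{sign}(g(x)-\theta).$$
Each $g-\theta$ is a network of the same size, so $L_{f(\mathcal D)}(g)\ge1-K^{-1/4}$. For large $n$, both $N$ and $K^{1/4}$ exceed $2^{n^{1-\delta}}$. ∎

*Proof of Corollary 3.* Let $\varphi_k$ and $\mu_k$ be the assumed functions and distributions. Apply Theorem 1 with $\delta=1/2$, and let $\mathcal D_n$ be the image of $\mu_k$ under $E$. With the description of $E$ and a circuit for $\varphi_k$ as advice, the learner for $\langle f_{\varphi_k}\rangle$ runs in polynomial time. Every member of the class has a small circuit: apply the projection, decode, re-encode, compare, and evaluate $\varphi_k$.

For every network $g$,
$$L_{f_{\varphi_k}(\mathcal D_n)}(g)=L_{\varphi_k(\mu_k)}(g\circ E).$$
If $g$ has constant depth and polynomial size, so does $g\circ E$. Taking $n=k^2$, weak approximation of the class would therefore give weak approximation of $\varphi_k$, contrary to the assumption. ∎

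## Appendix C. Proof of Theorem 4

Write each query as $\psi(x,y)=a(x)+y\,b(x)$, where $|b|\le1$. For a one-round learner, let $\psi_1,\dots,\psi_q$ be its queries. For a correlational learner, let them be the queries it makes when every answer is $0$. In both cases they do not depend on $f$ or $\mathcal D$.

We claim that for every $f\in\mathcal F$ and every $\mathcal D$,
$$\max_i\big|\mathbb E_{\mathcal D}[f\,b_i]\big|>\tau. \tag{2}$$
Otherwise the answers $\mathbb E_{\mathcal D}[a_i]$ are valid for both $f$ and $-f$, so the learner returns the same $h$ for both. But $L_{f(\mathcal D)}(h)+L_{(-f)(\mathcal D)}(h)\ge2$, a contradiction.

Define
$$\Phi(x)=\frac1{\sqrt{q\,n!}}\big(b_i(\pi x)\big)_{i\in[q],\ \pi\in S_n},$$
so that $\|\Phi(x)\|\le1$. Apply (2) to $f\circ\pi^{-1}$ and the image of $\mathcal D$ under $\pi$, for each $\pi$. This gives
$$\big\|\mathbb E_{\mathcal D}[f\,\Phi]\big\|^2\ge\tau^2/q\qquad\text{for every }\mathcal D. \tag{3}$$

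Fix $f$ and start from $v=0$. As long as some $x$ has $f(x)\langle v,\Phi(x)\rangle<1$, add $f(x)\Phi(x)$ to $v$. After $T$ updates, at points $x^{(1)},\dots,x^{(T)}$, we have $\|v\|^2\le3T$. Applying (3) to the empirical distribution of these points gives $\|v\|^2\ge T^2\tau^2/q$. So the process stops with $T\le3q/\tau^2$. At that point
$$g(x)=\sum_{j=1}^Tf(x^{(j)})\,\langle\Phi(x^{(j)}),\Phi(x)\rangle$$
satisfies $f(x)g(x)\ge1$ for all $x$.

The inner product $\langle\Phi(z),\Phi(x)\rangle$ is unchanged when the same permutation is applied to $z$ and $x$. For fixed $z$, it thus depends only on the numbers of ones of $x$ inside and outside the support of $z$. Both numbers are determined by the linear form
$$\sum_{i:z_i=1}x_i+(n+1)\sum_{i:z_i=0}x_i\ \in\ \{0,1,\dots,n(n+1)\}.$$
By linear interpolation, any function from this set to $[-1,1]$ is a constant plus a combination of $n(n+1)$ ReLUs, with coefficients of magnitude at most $4$. Summing over $j$ gives the required network. ∎
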